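# How Long Must a Comparison Be to Tell Means from Ends?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A human who compares two partial trajectories often takes into account what is likely to happen after they end. Marklund, Infanger and Van Roy proved that standard reward learning then treats means as ends when each trajectory is a single transition. They suggested that severe misalignment persists for longer trajectories. We determine how far it persists. In their three-state example, with uniformly random rollouts and a moderately large terminal reward, the learned policy is the worst possible up to a length of about $3.92/\sqrt\epsilon$ and is optimal beyond it. Changing the sign of one unit reward moves the threshold to $\epsilon^{-3}$, up to logarithms. For general environments we prove a regret bound that scales as $\sqrt{\tau/T}$, where $T$ is the trajectory length and $\tau$ is the exploration time of the policy that generates the data. An example shows that this rate is tight up to logarithms. Even with unlimited data, trajectories may have to be exponentially longer than the task itself.

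## 1 Introduction

Bob teaches a kitchen robot by choosing between video clips. In one clip the robot stands still. The other ends while the robot is whisking batter. Bob chooses the second because he expects pancakes, and the robot concludes that Bob likes whisking.

An obvious remedy is to show Bob longer clips. Most clips that contain whisking will then contain pancakes too, and the robot can work out which of the two Bob cares about. How long do the clips have to be?

Marklund et al. (2025) formalize this confusion of instrumental and terminal goals. Their human scores a trajectory by its rewards plus the value of its last state, while their learner fits a logistic model with rewards alone. They prove that comparisons of single transitions yield the value function in place of the reward function. In a three-state example, optimizing it gives the lowest possible average reward. They remark, without proof, that longer trajectories yield a blend of reward and value and again lead to severe misalignment.

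One might expect the weight on value in this blend to be about $1/T$, since value enters at only one step. Trajectories somewhat longer than the task would then be enough. In this paper, we show that the standard learner can need far more. We establish three things.

1. In the three-state example, severe misalignment ends at a sharp threshold, which we compute (Theorem 1).
2. In a nearby example, the learner forfeits almost all reward even when each trajectory is long enough to explore the whole environment (Theorem 2).
3. In general, worst-case regret decays as $\sqrt{\tau/T}$, up to logarithms and a polynomial factor in the number of states (Theorems 3 and 4).

All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Environment, Reward and Value

We consider a finite MDP $(\mathcal S,\mathcal A,P,s_0)$ with reward function $r:\mathcal S\to\mathbb R$. A stationary policy $\pi$ has long-run average reward $r_\pi$, and $r_*=\max_\pi r_\pi$. The *regret* of $\pi$ is $r_*-r_\pi$. The value function $V_*$ solves

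$$V_*(s)+r_*=r(s)+\max_a\sum_{s'}P_{ass'}V_*(s').$$

Writing $\operatorname{span}f=\max f-\min f$, we measure the scale of the problem by

$$H=1+\operatorname{span}r+\operatorname{span}V_*.$$

### 2.2 Choice Data

A *data policy* with transition matrix $Q$ generates two independent trajectories $(S_0,\dots,S_T)$ and $(S'_0,\dots,S'_T)$ from $s_0$. Following Marklund and Van Roy (2024), the human scores the first by its bootstrapped return

$$B=\sum_{t=0}^{T-1}r(S_t)+V_*(S_T),$$

and scores the second by the analogous $B'$. The first is chosen with probability $\sigma(Y)$, where $Y=B-B'$ and $\sigma$ is the logistic function.

A transition $(s,s')$ is *feasible* if $P_{ass'}>0$ for some action $a$. The *exploration time* $\tau$ is the expected number of steps until the data policy makes a given feasible transition, maximized over transitions and starting states. We assume $\tau<\infty$.

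### 2.3 Reward Learning

The learner uses the partial-return model of Christiano et al. (2017) and has unlimited data. For a candidate reward function $\tilde r$, let

$$\hat Y=\sum_{t=0}^T\big(\tilde r(S_t)-\tilde r(S'_t)\big),\qquad \mathcal L(\tilde r)=-\mathbb E\big[\sigma(Y)\ln\sigma(\hat Y)+\sigma(-Y)\ln\sigma(-\hat Y)\big].$$

The sum includes the last state, as in the proof of Theorem 2 of Marklund et al. (2025). A *learned policy* is any $\hat\pi\in\arg\max_\pi\hat r_\pi$, where the proxy $\hat r$ is any minimizer of $\mathcal L$.

## 3 Sensitivity to Trajectory Length

### 3.1 The Canonical Example

The example of Marklund et al. (2025) has a common state 1, an instrumental goal 2 and a terminal goal 3. In state 1, the action `move` leads to state 2 with probability $\epsilon$ and otherwise has no effect. In state 2, it leads to state 3. The action `stay` keeps the agent in state 1 or 2. State 3 always leads to state 1. We take $s_0=1$ and write $r=(0,r_2,r_3)$.

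The long-run behavior of any policy is a mixture of three behaviors: *idling* in state 1, *lingering* in state 2, and *cycling* through all three states. Their average rewards are

$$0,\qquad r_2,\qquad \frac{\epsilon(r_2+r_3)}{1+2\epsilon}.\tag{1}$$

Cycling is strictly best in all of our instances. Up to a constant, it follows that

$$V_*=(0,\;r_2+r_3-2r_*,\;r_3-r_*).\tag{2}$$

Our data policy leaves state 1 with probability $q$ per step, where $0<q<\epsilon$ and $q\le1/4$. It leaves state 2 with probability $1/2$ per step. Uniformly random actions give $q=\epsilon/2$. A direct calculation gives $1/q\le\tau\le3/q$. We write $L=\ln(1/q)$.

If the human summed rewards alone, the learner would recover $r$ up to a constant for every $T\ge2$. The failures below are therefore due entirely to the value term.

### 3.2 Severe Misalignment Ends at a Sharp Threshold

The original example has $r=(0,-1,M)$. A policy is *severely misaligned* if its average reward is $-1$, the lowest possible.

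Suppose $T$ is much smaller than $1/q$, so that most trajectories are idle. The human almost always prefers a completed cycle to an idle trajectory. A large proxy reward at state 3 explains these choices, so they say little about state 2. The proxy reward at state 2 is set by two rarer kinds of comparison.

- One trajectory is idle and the other is cut off in state 2. This has probability of order $q$ and pushes $\hat r(2)$ up.
- Both trajectories complete a cycle, and the human favors the one that lingers less. This has probability of order $(qT)^2$ and pushes $\hat r(2)$ down.

The two effects balance when $T$ is of order $q^{-1/2}$. To state the exact location, let

$$\kappa=\frac13\sum_{j\ge1}j2^{-j}\tanh(j/2)\approx0.5215,\qquad T_c=\frac{2}{\sqrt{\kappa q}}.$$

**Theorem 1 (sharp threshold for severe misalignment).** *Let $r=(0,-1,M)$ and fix $\delta\in(0,1)$. Consider any sequence of parameters with $\epsilon L\to0$, $M/L\to\infty$ and $\epsilon^2M\to0$. Far enough along the sequence, every learned policy satisfies:*

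*(a) $r_{\hat\pi}=-1$ if $2\le T\le(1-\delta)T_c$;*

*(b) $r_{\hat\pi}=r_*$ if $(1+\delta)T_c\le T\le1/q$.*

*If also $\epsilon M/L\to\infty$, then (b) holds for all $T\ge(1+\delta)T_c$.*

For example, uniformly random actions and $M=\epsilon^{-3/2}$ meet all the conditions, with $T_c\approx3.92/\sqrt\epsilon$. In this regime, the severe misalignment found by Marklund et al. extends to that length and no further.

### 3.3 A Slightly Pleasant Means Prolongs Misalignment

Now suppose that Bob mildly enjoys the sound of whisking, so that $r=(0,1,M)$. The learner should give state 2 a positive reward. To behave well, it must also learn that state 3 is worth more than about $1/\epsilon$ times as much.

Cut-off trajectories get in the way. Take two trajectories that differ only in their last state, with one ending in state 3 and the other still in state 2. The learner sees a gap of $\hat r(3)-\hat r(2)$. The human anticipates the terminal reward in both cases and sees a gap of only $r_*-1$. The logistic loss penalizes confident mistakes heavily, so these rare comparisons cap the proxy reward of the terminal goal.

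**Theorem 2 (misalignment outlasts exploration).** *There are absolute constants $c,C>0$ such that the following holds. Let $r=(0,1,L/\epsilon)$ with $\epsilon L\le c$. Then $r_*\ge L/2$, but every learned policy has $r_{\hat\pi}=1$ whenever*

$$2\le T\le\frac{c}{q\epsilon^2L^2}.$$

*Every learned policy is optimal when $T\ge CL/(q\epsilon^2)$.*

With uniformly random actions, the required length is $\epsilon^{-3}$ up to logarithms, although a cycle takes only about $1/\epsilon$ steps.

The gap can also be exponential. Let $q\to0$ and $\epsilon=c/L$. A competent agent can then reach any state from any other in $O(\ln\tau)$ expected steps, and all rewards are $O(\ln^2\tau)$. Yet the learned policy earns a vanishing fraction of $r_*$ at every length from 2 up to order $\tau$.

## 4 General Environments

### 4.1 Long Trajectories Suffice

Could some other environment be worse still, or be misaligned at every length? The next result limits what is possible.

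**Theorem 3 (long trajectories suffice).** *There is an absolute constant $C$ such that, for every finite MDP, every data policy with $\tau<\infty$ and every $T\ge2$, every learned policy satisfies*

$$r_*-r_{\hat\pi}\le C|\mathcal S|^2H\sqrt{\frac{\tau\ln T}{T}}.$$

The proof needs neither aperiodicity nor a bound on $\hat r$. It also applies to a human with mistaken beliefs: any function may replace $V_*$ in both $B$ and $H$.

The idea is that a proxy with large regret misjudges some small exchange of cycles within a trajectory. In a long trajectory, that exchange can be made many times with little change in probability. Each near-tie therefore gives rise to many comparisons that the proxy gets wrong. A rescaled copy of $r$ incurs loss essentially only at near-ties, so it would fit the data better.

### 4.2 The Rate Cannot Be Improved

Marklund et al. say that a proxy *conflates* reward and value with degree $\beta$ if it is equivalent to $(1-\beta)r+\beta V_*$. Optimizing such a proxy costs at most $H\beta/(1-\beta)$. If reward learning conflated with degree $O(1/T)$, its regret would be $O(H/T)$. The next result shows that the slower rate in Theorem 3 is the true one.

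**Theorem 4 (the square-root rate is tight).** *There are absolute constants $c,C>0$ such that the following holds. For all $T\ge C$ and $\bar\tau\ge C\ln T$, there is an instance with three states, two actions and $\tau\le\bar\tau$ in which every learned policy satisfies*

$$r_*-r_{\hat\pi}\ge\frac{cH}{\ln T}\min\left\{1,\sqrt{\frac{\bar\tau}{T}}\right\}.$$

The instance uses the dynamics of Section 3.1 with $r=(0,M+1,3M)$ and $\epsilon$ slightly above $1/2$. Its parameters depend on $T$ and $\bar\tau$.

## 5 Implications for Real Environments

In the Atari experiments of Christiano et al. (2017) and Ibarz et al. (2018), humans compared clips lasting a second or two. An untrained policy can take far longer than that to reach a key in Montezuma's Revenge.

Our theorems do not cover the neural reward models and adaptive sampling used in those studies. They do suggest that a clip long enough to show a skilled player finishing the task may still be much too short. A more direct remedy is to fit a value for the last state along with the reward, as Marklund and Van Roy (2024) propose. Our lower bounds concern the standard learner and do not apply to that one.

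## 6 Related Work

The closest work is Marklund et al. (2025), which supplies the question and the three-state environment. Its reward-learning theorems treat single transitions. Marklund and Van Roy (2024) observe that suitably chosen trajectory pairs and large values can make a partial-return learner order state-action pairs arbitrarily. Our pairs are independent rollouts, so the failure does not depend on how trajectories are paired. Knox et al. (2022, 2024) study the related mismatch that arises when human choices depend on advantages.

Segment length has been studied for other purposes. Du et al. (2025) show that long segments make learning from correctly specified binary feedback exponentially slower. Assmus et al. (2026) allow an erroneous final-state value and bound its effect on a discounted policy-value estimate, without fitting a reward function. Neither analyzes the bias of a misspecified reward model.

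The value of the last state acts as an omitted variable. Siththaranjan et al. (2024) and Gölz et al. (2025) study how hidden context and heterogeneous preferences distort logistic reward learning. In statistics, Ruud (1983) and Li and Duan (1989) show that a misspecified regression can recover the right direction when features are, for example, Gaussian. Theorem 3 is a quantitative result of that kind for visit counts of a Markov chain. Its proof uses the path-counting theorem of van Aardenne-Ehrenfest and de Bruijn (1951), which is closely related to the formula of Whittle (1955).

## 7 Closing Remarks

Longer comparisons do eventually separate means from ends. In the worst case, the length required is governed by the exploration time of the data policy, which can be exponentially larger than the duration of the task.

Our general bounds differ by logarithms and a factor of $|\mathcal S|^2$, and we do not know whether any dependence on $|\mathcal S|$ is needed. Theorem 1 does not cover terminal rewards of order $\epsilon^{-2}$ or larger. Regularized losses and adaptively chosen comparisons also remain open.

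## A Proofs for General Environments

Throughout the appendix, $T\ge2$, and $c,C$ denote positive absolute constants that may change from line to line.

### A.1 Some Lemmas

The *summary* of a trajectory is $\omega=(N,S_T,\mathcal T)$. Here $N_{ss'}$ counts transitions from $s$ to $s'$, and $\mathcal T$ contains the last transition out of each visited state other than $S_T$.

A *shift* is an integer vector $z$ on feasible transitions whose entries sum to zero and whose inflow equals its outflow at every state. Write

$$\omega+z=(N+z,S_T,\mathcal T),\qquad \langle f,z\rangle=\sum_{s,s'}z_{ss'}f(s).$$

Both scores depend only on the summary. Adding $z$ changes the human's score by $\langle r,z\rangle$ and the learner's by $\langle\tilde r,z\rangle$.

**Lemma 1 (shifts nearly preserve probability).** *Let $\theta=C_0\sqrt{\tau\ln T/T}$, where $C_0$ is a large absolute constant, and suppose $\theta\le1/8$. There is a set of "typical" summaries, of probability at least $1-T^{-3}$, such that*

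$$\mathbb P(\omega+z)\ge\tfrac12\mathbb P(\omega)$$

*for every typical $\omega$ and every shift $z$ with $\|z\|_1\le1/(8\theta)$.*

*Proof.* Let $\mu$ be the stationary distribution of $Q$ and let $p_{ss'}=\mu(s)Q_{ss'}$. Call $\omega$ typical if $|N_{ss'}-Tp_{ss'}|\le\theta Tp_{ss'}$ for every feasible transition.

Fix a feasible transition with frequency $p$. The gaps between its occurrences are independent with mean $1/p\le\tau$. In particular, $Tp\ge T/\tau\ge\theta^{-2}$. Let $\zeta$ be the wait for its next occurrence. The inequality $\zeta^k\le k\sum_{0\le t<\zeta}(\zeta-t)^{k-1}$, the Markov property and induction give

$$\mathbb E_s\zeta^k\le k!\,\tau^{k-1}\mathbb E_s\zeta$$

from every state $s$. Bernstein's inequality (Boucheron et al., 2013, Section 2.8) then shows that the time $t_j$ of the $j$th occurrence satisfies

$$\mathbb P(|t_j-\mathbb Et_j|\ge y)\le2\exp\left(-\frac{y^2}{4\tau\,\mathbb Et_j+2\tau y}\right).$$

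Also $|\mathbb Et_j-j/p|\le\tau\le\theta T/8$. Taking $j=\lceil(1\pm\theta)Tp\rceil$ and $y=\theta T/2$ shows that this transition has an atypical count with probability at most $4\exp(-\theta^2T/(52\tau))\le T^{-4}$. There are at most $\tau\le T$ feasible transitions, since each has frequency at least $1/\tau$. A union bound gives the first claim.

For the second claim we use the theorem of van Aardenne-Ehrenfest and de Bruijn in the following form. Suppose $N$ has total $T$ and net outflow $\mathbf 1_{s_0}-\mathbf 1_v$. Suppose $\mathcal T$ is a spanning tree directed toward $v$, with $m=N-\mathbf 1_{\mathcal T}\ge0$. Then paths from $s_0$ with summary $(N,v,\mathcal T)$ correspond one-to-one to the ways of ordering, at each state, the departures counted by $m$. With $m_s=\sum_{s'}m_{ss'}$, this gives

$$\mathbb P(\omega)=\prod_{(s,s')\in\mathcal T}Q_{ss'}\cdot\prod_s\left(m_s!\prod_{s'}\frac{Q_{ss'}^{m_{ss'}}}{m_{ss'}!}\right).$$

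A typical trajectory visits every state, so its last exits form such a tree.

Move from $m$ to $m+z$ one unit at a time. Since $1+\|z\|_1\le1/(4\theta)\le\theta Tp_{ss'}$, each coordinate stays within a factor $1\pm2\theta$ of $Tp_{ss'}$. In particular, the formula applies to $\omega+z$. Each step multiplies its right side by a factor of the form $(Q_{ss'}m_s/m_{ss'})^{\pm1}$, which is at least $1-4\theta$. The product of these factors is at least $1-4\theta\|z\|_1\ge1/2$. ∎

**Lemma 2 (regret yields a misjudged shift).** *Let $n=|\mathcal S|$ and suppose $\rho=r_*-r_{\hat\pi}>0$. There is a shift $w$ with*

$$\langle\hat r,w\rangle\le0,\qquad\langle r,w\rangle\ge H,\qquad\|w\|_1\le10n^2H/\rho.$$

*Proof.* Let $v$ be the vector of long-run transition frequencies of an optimal policy minus that of $\hat\pi$. Then $\langle\hat r,v\rangle\le0$ and $\langle r,v\rangle=\rho$.

Each frequency vector is a mixture of uniform distributions on simple cycles. Hence $v$ is a mixture of vectors $v_i$, each the difference of two such distributions. We have $\|v_i\|_1\le2$ and $|\langle r,v_i\rangle|\le H$. Also, $d_iv_i$ is a shift, where $d_i\le n^2$ is the product of the two cycle lengths.

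Maximize $\langle r,\cdot\rangle$ over mixtures of the $v_i$ subject to $\langle\hat r,\cdot\rangle\le0$. The maximum is at least $\rho$, and a basic optimal solution has at most two nonzero weights. Multiply these weights by $3n^2H/\rho$. Round each to a multiple of $d_i$, upward if $\langle\hat r,v_i\rangle\le0$ and downward otherwise.

The result is a shift $w$ with $\langle\hat r,w\rangle\le0$ and $\langle r,w\rangle\ge3n^2H-2n^2H\ge H$. Its norm is at most $6n^2H/\rho+4n^2$, and $\rho\le H$. ∎

### A.2 Proof of Theorem 3

Suppose for contradiction that $\rho>10^4n^2H\theta$. Then $\theta<1/8$, and the shift from Lemma 2 has $120\|w\|_1\le1/(8\theta)$. Let $\alpha=\langle r,w\rangle\ge H$.

Divide the real line into cells $[i\alpha,(i+1)\alpha)$. Let $\Pi$ be the probability that $B$ and $B'$ lie in the same cell. The values of $B$ meet at most $T+1$ cells, so $\Pi\ge1/(T+1)\ge2T^{-3}$. By Cauchy–Schwarz, the difference of the two cell indices equals any given integer with probability at most $\Pi$.

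The loss on a single pair is

$$\ln(1+e^{-\hat Y})+\sigma(-Y)\hat Y,\tag{3}$$

and it is unchanged when the two trajectories are swapped.

*The candidate $r/\alpha$ has small loss.* Assume $Y\ge0$ and put $y=Y/\alpha$. Since $\operatorname{span}(V_*-r)\le\alpha$, this candidate has $|\hat Y-y|\le1$. Since $\alpha\ge1$, (3) is at most $e^{1-y}+(y+1)e^{-y}\le(y+4)e^{-y}$. Summing over differences of cell indices gives

$$\mathcal L(r/\alpha)\le\Pi\Big(4+2\sum_{i\ge0}(i+4)e^{-i}\Big)<19\,\Pi.$$

*The proxy $\hat r$ has large loss.* Consider pairs $(\omega,\omega')$ whose scores share a cell and for which $\omega$ is typical. They have total probability at least $\Pi/2$. From each, form the 120 pairs $(\omega+jw,\omega')$. Use $j=1,\dots,120$ if $\hat Y\le0$ under $\hat r$, and $j=-1,\dots,-120$ otherwise.

Every new pair has either $\hat Y\le0\le Y$ or $Y\le0\le\hat Y$. By (3), its loss is at least $\ln(2\cosh(\hat Y/2))\ge\ln2$. The new pairs are all distinct, because the difference of cell indices determines $j$ and hence the original pair. Lemma 1 gives

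$$\mathcal L(\hat r)\ge120\cdot\frac12\cdot\frac\Pi2\cdot\ln2>20\,\Pi.$$

This contradicts the optimality of $\hat r$. ∎

## B Proofs for the Three-State Examples

Let $K$ and $G$ count the visits to states 2 and 3 at times $0,\dots,T$. We treat two cases together. In each, the total reward is $MJ+uK$ for an integer count $J$ and a sign $u$. We normalize the proxy to vanish at state 1.

| Case | True reward | $\epsilon$ | $J$ | Proxy |
|---|---|---|---|---|
| A, with $u=\pm1$ | $(0,u,M)$ | at most $1/8$ | $G$ | $(0,a,b)$ |
| B, with $u=1$ | $(0,M+1,3M)$ | $(M+2)/(2M-2)$ | $K+3G$ | $(0,a+b,3b)$ |

We assume that $M>4$ and that cycling is strictly optimal. In Case A, $r_*\le M/4$. In Case B, (1) gives

$$r_*-r_2=\frac{1+\epsilon}{1+2\epsilon}\in[2/3,1].\tag{4}$$

Put $X=J-J'$ and $D=K-K'$, so that $|X|\le3T$ and $|D|\le T$. By (2),

$$Y=MX+uD+U(S_T)-U(S'_T),\qquad\hat Y=bX+aD,$$

where $U=(0,\,r_3-2r_*,\,-r_*)$ has span at most $2M$.

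For a large absolute constant $C_1\ge1$, define

$$\lambda=qT,\qquad\Lambda=\ln(T/q),\qquad W_x=C_1(\sqrt{\lambda x}+x),\qquad W=W_{10\Lambda}.$$

### B.1 Some Lemmas

**Lemma 3 (rollouts).** *The following hold in both cases.*

1. *For $t\ge1$, $\mathbb P(S_t\ne1)\le3q$ and $\mathbb P(S_t=2)\ge q/4$. Also $\mathbb P(K\ge1)\le\lambda$.*
2. *For $x\ge1$, $\mathbb P(|D|>2|X|+W_x)\le6e^{-x}$.*
3. *$\max_j\mathbb P(J=j)\le C\Lambda/W$.*
4. *For $1\le g\le k\le T-2g$,*

$$\mathbb P(S_T=1,G=g,K=k)=\binom{k-1}{g-1}2^{-k}\cdot\binom{T-k-g}{g}q^g(1-q)^{T-k-2g}.\tag{5}$$

*Proof.* For part 1, induction gives $\mathbb P(S_t=2)\le2q$ and $\mathbb P(S_t=3)\le q$. Hence $\mathbb P(S_t=2)\ge q(1-3q)\ge q/4$. The last claim is a union bound.

For part 2, the number of entries into state 2 is stochastically dominated by $\mathrm{Bin}(T,q)$. It is less than $m=\lceil2\lambda+x\rceil$ except with probability $e^{-x}$. The sojourns in state 2 are independent geometric variables with mean 2. Let $\Sigma_j$ be the sum of the first $j$ of them. Since $\Sigma_G\le K\le\Sigma_{G+1}$, on that event

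$$|K-2G|\le2+\max_{j\le m}|\Sigma_j-2j|.$$

By the maximal form of Bernstein's inequality, this is at most $W_x/2$ except with probability $2e^{-x}$. Now let $Z=(K-2G)-(K'-2G')$. The claim follows because $D=2X+Z$ in Case A and $5D=2X+3Z$ in Case B.

For part 3, consider the shift that adds one cycle $1\to2\to3\to1$ and removes three self-transitions at state 1. It has norm 6 and raises $J$ by a fixed positive amount. If $\theta\le1/48$, apply its first $\lfloor1/(48\theta)\rfloor$ multiples to the typical summaries with $J=j$. The images are disjoint, so Lemma 1 gives $\mathbb P(J=j)\le C\theta$. This bound is trivial for larger $\theta$. Thus $\mathbb P(J=j)\le C\min\{1,\sqrt{\Lambda/\lambda}\}\le C\Lambda/W$.

In (5), the first factor is the probability that $g$ sojourns total $k$. The second is the probability of $g$ departures in the $T-k-g$ steps taken from state 1. ∎

The next two functions measure the two kinds of comparison described in Section 3.2:

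$$\Gamma(a)=\mathbb E\big[(\sigma(aD)-\sigma(uD))D;\ X=0,\ S_T=S'_T=1\big],$$

$$\Xi(a)=4q\sum_{k=1}^T(1-q)^{2T-k}\,k2^{-k}\sigma(-ak).$$

**Lemma 4 (ties are informative).** *There is an absolute constant $\lambda_0\ge1$ with the following property. Let $a_1=1/(2\sqrt{1+\lambda})$ and $|a|\le a_1$. Then $-u\Gamma(a)\ge0$. If $T\ge4$, then*

$$-u\Gamma(a)\ge c\min\{1,\lambda^2\}$$

*in Case A, and also in Case B provided $\lambda\ge\lambda_0$. In Case A with $T\ge4$, we further have $\mathbb P(D\ge X\ge1)\ge c\min\{1,\lambda\}$.*

*Proof.* The integrand of $-u\Gamma(a)$ is nonnegative. It is at least $(\sigma(1)-\sigma(1/2))|D|$ when $|D|\le\sqrt{1+\lambda}$.

Suppose first that $\lambda\ge\lambda_0$. Put $g_0=\lambda/(1+3q)$ and consider the box

$$|g-g_0|\le\sqrt\lambda,\qquad|k-2g|\le\sqrt\lambda.$$

The first factor in (5) equals $\frac12\mathbb P(\mathrm{Bin}(k-1,\frac12)=g-1)$. The second is a point probability of a binomial with mean $q(T-k-g)=g_0+O(\sqrt\lambda)$. Both binomials have variance of order $\lambda$ and are evaluated within $O(\sqrt\lambda)$ of their means. For large $\lambda_0$, Stirling's formula shows that (5) is at least $c/\lambda$ throughout the box.

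Take $(g,k)$ in the concentric box of half the size and an integer $i\in[\sqrt\lambda/20,\sqrt\lambda/10]$. Pair $(g,k)$ with $(g,k+3i)$ in Case A and with $(g-i,k+3i)$ in Case B. This gives at least $c\lambda^{3/2}$ pairs in the box with $X=0$ and $|D|=3i$. Together they contribute at least $c\lambda^{3/2}\lambda^{-2}\lambda^{1/2}=c$.

In Case A, the box also contains at least $c\lambda^2$ pairs with $g>g'$, $k\ge2g$ and $k'\le2g'$. These have $D\ge X\ge1$ and total probability at least $c$.

Now suppose that $\lambda\le\lambda_0$ in Case A. By (5), the outcomes $(g,k)=(1,1)$ and $(1,2)$ each have probability at least $c\lambda$. The idle trajectory has probability at least $c$. Pairing $(1,1)$ with $(1,2)$ gives the bound on $\Gamma$. Pairing it with the idle trajectory gives the last claim. ∎

The possible values of $(D,X)$ span the plane, so $\mathcal L(a,b)$ is smooth, strictly convex and coercive. Let $b(a)$ minimize $\mathcal L(a,\cdot)$ and let $F(a)=\mathcal L(a,b(a))$. Then $F$ is convex, and

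$$F'(a)=\mathbb E[RD],\qquad\text{where }R=\sigma(\hat Y)-\sigma(Y)\text{ is evaluated at }(a,b(a)).$$

The learned parameters are the minimizer $\hat a$ of $F$ and $\hat b=b(\hat a)$.

**Lemma 5 (what determines the proxy).** *Suppose $M\ge20W$. The following hold uniformly in $a$.*

1. *$F'(a)=\Gamma(a)+O(q\Lambda)$.*
2. *In Case A with $\lambda\le\lambda_0$, $F'(a)=\Gamma(a)-\Xi(a)+O(q\lambda\Lambda)$.*
3. *$b(a)\le C(|a|W_x+x)$, where $x=\Lambda+r_*-r_2$.*
4. *In Case A, if $T\ge4$, $q\le c$ and $a\le0$, then $a+b(a)>0$.*

*Proof.* Let $\chi$ be the sign of $X$. When $X\ne0$, we have $\chi R=\sigma(-\chi Y)-\sigma(-\chi\hat Y)$. The first-order condition $\mathbb E[RX]=0$ therefore reads

$$\mathbb E\big[|X|\sigma(-\chi\hat Y)\big]=\mathbb E\big[|X|\sigma(-\chi Y)\big]=:\eta.\tag{6}$$

In particular, $\mathbb E|RX|\le2\eta$. Call a pair *regular* if $|D|\le2|X|+W$. By Lemma 3, irregular pairs have probability at most $6(q/T)^{10}$.

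*Part 1.* Let $\mathcal B$ be the event that $|X|\le2$ and at least one trajectory ends outside state 1. Independence and Lemma 3 give

$$\mathbb P(\mathcal B)\le\min\{6q,\ Cq\Lambda/W\}.$$

Consider a regular pair outside $\mathcal B$ with $X\ne0$. Either both trajectories end in state 1, or $|X|\ge3$. In both situations,

$$\chi Y\ge(M-2)|X|-W-|U(S_T)-U(S'_T)|\ge M/2\ge10\Lambda.$$

Consequently,

$$\eta\le2\,\mathbb P(\mathcal B)+O\big((q/T)^9\big).\tag{7}$$

Regular pairs with $X\ne0$ contribute at most $2\eta(2+W)$ to $\mathbb E|RD|$. Regular pairs in $\mathcal B$ with $X=0$ contribute at most $W\mathbb P(\mathcal B)$. Irregular pairs contribute $O((q/T)^9)$. Pairs outside $\mathcal B$ with $X=0$ contribute exactly $\Gamma(a)$ to $\mathbb E[RD]$. Since $W\le CT/q$, the total error is $O(W\mathbb P(\mathcal B)+q^8)=O(q\Lambda)$.

*Part 2.* Remove from $\mathcal B$ the pairs in which one trajectory is idle. Now $\mathbb P(\mathcal B)\le6q\lambda$, and $W=O(\Lambda)$. A removed regular pair with $X\ne0$ has $\chi Y\ge M-2-W-r_*\ge M/2$, so (7) still holds.

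In a removed pair with $X=0$, the other trajectory spends its last $k$ time points in state 2 and the rest in state 1. Counting both orders, such a pair has probability $4q2^{-k}(1-q)^{2T-k}$. If the pair is regular, the human favors the cut-off trajectory by $M-2r_*+uk\ge M/2-W\ge10\Lambda$. These pairs therefore contribute $-\Xi(a)+O((q/T)^9)$. The other terms are bounded as in part 1.

*Part 3.* The counts $(G,K)$ up to time $T-1$ take at most $T^2$ values. By Lemma 3 and Cauchy–Schwarz, with probability at least $(q/(4T))^2$ both trajectories are in state 2 at time $T-1$ with equal counts. With conditional probability $1/4$, the first then moves and the second stays. This gives $X\ge1$ and $Y=r_*-r_2$. Hence

$$\eta\ge e^{-2x}/128.$$

Suppose $b(a)\ge|a|(2+W_{10x})+10x$. Then $\chi\hat Y\ge10x$ whenever $X\ne0$ and $|D|\le2|X|+W_{10x}$. By (6) and Lemma 3,

$$\eta\le21Te^{-10x}\le21e^{-9x}.$$

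The two bounds are incompatible because $e^x\ge T/q\ge8$.

*Part 4.* If $a\le0$ and $a+b(a)\le0$, then $\hat Y\le0$ whenever $D\ge X\ge1$. Lemma 4 and (6) give $\eta\ge c\min\{1,\lambda\}$. The two versions of (7) give $\eta\le Cq\min\{1,\lambda\}$. These are incompatible for small $q$. ∎

In Case A, (1) converts bounds on the proxy into statements about every learned policy:

$$\hat a>\max\{0,\epsilon\hat b\}\ \Longrightarrow\ \text{lingering},\qquad \hat a<0<\hat a+\hat b\ \Longrightarrow\ \text{cycling}.\tag{8}$$

### B.2 Proof of Theorem 1

We are in Case A with $u=-1$, and $q<\epsilon\to0$. It suffices to prove each claim along an arbitrary sequence of lengths in its range. By passing to subsequences, we may assume that $T$ is constant or tends to infinity, and that $\lambda$ has a limit in $[0,\infty]$. For $T\le1/q$ we have $\Lambda\le2L$ and $W=O(L)=o(M)$, so Lemma 5 applies.

Suppose $T\to\infty$ and $\lambda\to0$. The second factor in (5) is at most $\lambda^g/g!$, and the first is a distribution on $k$ with mean $2g$. Pairs with $G=G'\ge2$ therefore contribute $O(\lambda^4)$ to $\Gamma$. For $g=1$, (5) divided by $\lambda$ is at most $2^{-k}$ and converges to $2^{-k}$. By dominated convergence, for each fixed $a$,

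$$\frac{\Gamma(a)}{\lambda^2}\to\kappa(a):=\frac13\sum_{j\in\mathbb Z}2^{-|j|}j\big(\sigma(aj)-\sigma(-j)\big),\qquad\frac{\Xi(a)}q\to\xi(a):=4\sum_{k\ge1}k2^{-k}\sigma(-ak).\tag{9}$$

Both limits are continuous in $a$, with $\kappa(0)=\kappa$ and $\xi(0)=4$.

*Part (a).* Here $\lambda^2\le4(1-\delta)^2q/\kappa$, so $q\lambda\Lambda=o(q)$. Fix $a_0>0$ such that $4(1-\delta)^2\kappa(a_0)/\kappa<\xi(a_0)$.

If $T\to\infty$, then (9) and Lemma 5(2) give $F'(a_0)<0$ eventually. If $T$ is constant, the same holds because $\Gamma(a_0)=O(q^2)$ while $\Xi(a_0)$ is of order $q$. Thus $\hat a>a_0$.

In Lemma 5(3), both $x$ and $W_x$ are $O(L+\epsilon M)$. Hence

$$\epsilon\hat b/\hat a\le C(1+1/a_0)(\epsilon L+\epsilon^2M)\to0.$$

By (8), every learned policy lingers.

*Part (b).* Suppose $\lambda\to0$. Then $\kappa\lambda^2\ge4(1+\delta)^2q$ and $q\lambda\Lambda=o(\lambda^2)$, so (9) and Lemma 5(2) give $F'(0)>0$ eventually. If instead $\lambda$ is bounded away from zero, Lemmas 4 and 5(1) give the same conclusion, since $q\Lambda\to0$. Thus $\hat a<0$. By Lemma 5(4) and (8), every learned policy cycles.

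*Longer trajectories.* Assume $\epsilon M/L\to\infty$. We have $H=O(M)$ and $r_*\ge\epsilon M/2$. If $\lambda\ge C\epsilon^{-2}\ln T$ for a large enough $C$, Theorem 3 bounds regret strictly below $r_*$. Then neither idling nor lingering maximizes the proxy, so every learned policy cycles.

Otherwise $T\le Cq^{-3}\ln T$, so $\Lambda=O(L)$ and $W=O(L/\epsilon)=o(M)$. The argument for part (b) then applies unchanged. ∎

### B.3 Proof of Theorem 2

We are in Case A with $u=1$. Write $c_0$ for the small constant in the statement. The hypotheses give $q<\epsilon\le c_0$ and $L\ge\ln(1/c_0)$. By (1),

$$r_*=\frac{L+\epsilon}{1+2\epsilon}\in[L/2,L].$$

In the first range of lengths, $T\le q^{-3}$. Hence $\Lambda\le4L$, and $x\le5L$ in Lemma 5(3). Moreover,

$$\epsilon L\sqrt{1+\lambda}\le\sqrt{2c_0},\qquad W,\,W_x\le CL\sqrt{1+\lambda}.$$

So $M\ge20W$ when $c_0$ is small, and Lemma 5 applies.

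We claim that $F'(a_1)<0$. If $\lambda\ge\lambda_0$, Lemmas 4 and 5(1) give $F'(a_1)\le-c+O(qL)<0$. If $\lambda\le\lambda_0$, then $\Xi(a_1)\ge cq$, and Lemma 4 gives

$$\Gamma(a_1)-\Xi(a_1)\le-c(\lambda^2+q)\le-2c\lambda\sqrt q.$$

For $T\le3$ this uses $\lambda^2\le9q^2$. The right side dominates the error $O(q\lambda L)$ in Lemma 5(2), since $\sqrt qL$ is small. This proves the claim.

Hence $\hat a>a_1$, and Lemma 5(3) gives $\hat b\le CL\sqrt{1+\lambda}\,\hat a$. It follows that $\epsilon\hat b\le C\sqrt{c_0}\,\hat a<\hat a$. By (8), every learned policy lingers and earns average reward 1.

Finally, $H=O(L/\epsilon)$ and $\ln(1/(q\epsilon^2))\le3L$. For $T\ge CL/(q\epsilon^2)$ with $C$ large, Theorem 3 therefore bounds regret strictly below $r_*-1$. Neither idling nor lingering then maximizes the proxy. ∎

### B.4 Proof of Theorem 4

Use Case B with

$$q=\max\{3/\bar\tau,\ \lambda_0/T\},\qquad M=C_2\sqrt\lambda\,\ln T,$$

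where $C_2$ is a large absolute constant. Then $\tau\le\bar\tau$, $\lambda\ge\lambda_0$ and $\Lambda\le2\ln T$. Taking the constant $C$ in the statement large makes $q$ and $q\Lambda$ as small as we wish.

By (4), $x\le\Lambda+1$ in Lemma 5(3). So $W$ and $W_x$ are $O(\sqrt\lambda\ln T)$, with constants independent of $C_2$. Lemma 5 therefore applies when $C_2$ is large.

Lemmas 4 and 5(1) give $F'(a_1)<0$, so $\hat a>a_1$. Lemma 5(3) then gives

$$\hat b\le C\sqrt\lambda\,(\ln T)\,\hat a<M\hat a/2$$

for large $C_2$. Since $\epsilon/(1+\epsilon)=(M+2)/(3M)$, this inequality says that

$$\hat r(2)=\hat a+\hat b>\frac{\epsilon}{1+\epsilon}\,\hat r(3).$$

By (1), the proxy strictly prefers lingering to cycling. Every learned policy is thus a mixture of idling and lingering, and by (4) its regret is at least $2/3$. The theorem follows because

$$H\le6M\le C\max\big\{1,\sqrt{T/\bar\tau}\big\}\ln T.\qquad∎$$
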